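\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Pen}{\mathcal P_\alpha}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\tp}{\tilde p}

\title{\bf A Short Proof of the Error Bounds for Sparse Two-Phase Estimation of Large-Scale VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Wilms, Basu, Bien and Matteson bounded the forecast and estimation errors of a two-phase penalized estimator of the Vector AutoRegressive Moving Average (VARMA) model in growing dimension. We give a short, self-contained proof of their theorem. The second regression has almost no noise, and its loss differs from an ideal noiseless loss by an amount that the triangle inequality controls. This observation replaces their deviation analysis of the estimated regressors. We obtain the forecast and partial identification bounds in full, for a wider range of penalties and without a restricted eigenvalue argument. We show that the tolerance printed in their point identification bound makes that statement false. With a corrected tolerance, we prove a bound at least as strong as their argument yields, and we recover the printed rate in the tuning regime they discuss.

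\section{Introduction}

Moving average terms let a multivariate time series model describe long autoregressive dynamics with few coefficients. A $\mathrm{VARMA}_d(p,q)$ process satisfies
\begin{equation}\label{model}
y_t=\sum_{\ell=1}^p\Phi_\ell y_{t-\ell}+\sum_{m=1}^q\Theta_m a_{t-m}+a_t,
\end{equation}
where we take the $a_t\in\mathbb R^d$ to be independent $N(0,\Sigma_a)$ vectors with $\Sigma_a$ nonsingular. Estimation faces two obstacles: the regressors $a_{t-m}$ are latent, and different coefficients can generate the same process. See \cite{review} for a survey.

The classical answer to the first obstacle is to substitute the residuals of a long autoregression \cite{HR}. Wilms et al.\ \cite{WBBM} answer the second with a convex penalty, which selects a representative and also regularizes its estimate. Their main theorem \cite[Proposition~4.4]{WBBM} bounds the forecast error, the distance to the class of equivalent models, and the distance to the selected representative. Its proof passes through three intermediate propositions and sixteen auxiliary statements, and draws on the concentration and restricted eigenvalue theory of \cite{BM}. Later work treats other models \cite{Zheng}, or other estimators in fixed dimension \cite{PE}. We know of no other proof of this theorem.

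Three simplifications shorten the argument.

\textbf{I. No deviation bounds for estimated regressors.}
In \cite{WBBM}, Phase-II is analyzed as a noisy regression. Its score, Gram matrix and residual variance are each expanded into sample covariances of filtered and estimated series. But the response in that regression is the Phase-I fitted value, so the whole error vector is small in norm. One identity, \eqref{identity}, replaces all three expansions.

\textbf{II. Only the slow rate in Phase-I.}
The Phase-I error enters our forecast and partial identification bounds squared, whereas it enters those of \cite{WBBM} to the first power. The elementary slow rate of the lasso therefore yields even the versions for which \cite{WBBM} verifies a restricted eigenvalue condition.

\textbf{III. One subgradient for point identification.}
The optimality condition of the target turns distance to the equivalence class into distance to the target in one line.

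The tools are not new. The lasso inequality we use is standard \cite{RT,MM}, and our one concentration inequality follows \cite{LM}. The subgradient step is the source condition argument from inverse problems \cite{BO,GHS}, which is applied to the elastic net in \cite[Theorem~2.14]{JLS}. Running a lasso on a denoised response was proposed in \cite{PBHT}. From \cite{WBBM} we keep the passage from the sample to the population Gram matrix. We prove each of these steps where we use it.

Part (c) of \cite[Proposition~4.4]{WBBM} needs a correction. Remark~\ref{rem:c} says exactly how our statement differs from the printed one.

\section{Identification and Two-Phase Estimation}

We recall the construction of \cite{WBBM}, in the form analyzed in their Section~4.

\subsection{The Identified Target}

Assume that \eqref{model} is stable and invertible. Put $\Phi(L)=I-\sum_\ell\Phi_\ell L^\ell$ and $\Theta(L)=I+\sum_m\Theta_mL^m$. Then $a_t=\Pi(L)y_t$, where $\Pi(L)=\Theta(L)^{-1}\Phi(L)=I-\sum_{\tau\ge1}\Pi_\tau L^\tau$, and the optimal forecast is $y_t^*=y_t-a_t$. Write $B=[\Phi_1\cdots\Phi_p\ \Theta_1\cdots\Theta_q]$, a matrix with $D=d^2(p+q)$ entries. The equivalence class and the target are
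\[
\mathcal E=\{B:\Phi(L)=\Theta(L)\Pi(L)\},\qquad
B^*\in\argmin_{B\in\mathcal E}\Pen(B),\qquad
\Pen(B)=\|B\|_1+\tfrac\alpha2\|B\|_F^2 ,
\]
where $\alpha\ge0$. Let $z_t$ stack $y_{t-1},\dots,y_{t-p},a_{t-1},\dots,a_{t-q}$, and let $\Sigma_z$ be its covariance matrix. For any $B$ we have $Bz_t-y_t^*=\{\Theta(L)-\Phi(L)\Pi(L)^{-1}\}a_t$. Since $\Sigma_a$ is nonsingular, this vanishes almost surely if and only if $B\in\mathcal E$. Hence
\begin{equation}\label{class}
y_t^*=B^*z_t,\qquad \mathcal E=\{B:(B-B^*)\Sigma_z=0\}.
\end{equation}

\subsection{Phase-I and Phase-II}

We observe $y_{1-\tp},\dots,y_T$ and set $n=T-q$. For a series $u$, let $u_j$ be its $j$th coordinate series, and write
\[
\|u\|_T^2=\frac1T\sum_{t=1}^T\|u_t\|^2,\qquad \|u\|_n^2=\frac1n\sum_{t=q+1}^T\|u_t\|^2 .
\]
Let $x_t$ stack $y_{t-1},\dots,y_{t-\tp}$. Phase-I computes
\begin{equation}\label{lasso}
\hat\beta_j\in\argmin_{\beta}\ \|y_j-\beta^\top x\|_T^2+\lambda_\Pi\|\beta\|_1,\qquad j=1,\dots,d,
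\end{equation}
with fitted values $\hat y_{tj}=\hat\beta_j^\top x_t$ and residuals $\hat\varepsilon_t=y_t-\hat y_t$. Let $\tilde z_t$ be $z_t$ with $\hat\varepsilon$ in place of $a$, and put $R(B)=\|\hat y-B\tilde z\|_n$. For a radius $M\ge\|B^*\|_1$, the penalized and constrained Phase-II estimators are
\[
\hat B\in\argmin_{\|B\|_1\le M}\ R(B)^2+\lambda\Pen(B),\qquad
\hat B_{[C]}\in\argmin_{\|B\|_1\le M,\ R(B)^2\le A_n}\Pen(B).
\]
The VARMA forecast is $\tilde y_t=\hat B\tilde z_t$.

\section{Error Bounds}

We state a deterministic result first, then the Phase-I bound, and then the main result. Appendices~\ref{app:convex}--\ref{app:two} contain the proofs. Appendix~\ref{app:printed} deals only with the printed form of part (c).

\textit{Notation.} The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the Euclidean or operator norm, and distances between matrices are in the Frobenius norm. With $f_y$ the spectral density of $y$, set
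\[
\nu=2\pi\max_\theta\|f_y(\theta)\|,\qquad
\gamma=\frac{\pi}{\max_\theta\|f_y(\theta)^{-1}\|},\qquad
K=\max\Big\{\frac{\nu}{2\pi},\ 1+\sum_{\tau\ge1}\|\Pi_\tau\|\Big\}.
\]
The constant used in \cite{WBBM} is $K_y=\max\{K,1+\sum_m\|\Theta_m^*\|\}\ge K\ge1$. Let $\Lambda$ be the smallest positive eigenvalue of $\Sigma_z$, let $k$ be the number of nonzero entries in $\Pi_1,\dots,\Pi_{\tp}$, and put
\[
b=\sum_{\tau>\tp}\|\Pi_\tau\|,\qquad S=\sum_{\tau=1}^{\tp}\|\Pi_\tau\|_1,\qquad
r=\sqrt{\frac{\log D}{n}},\qquad r_0=\sqrt{\frac{\log(d^2\tp)}{T}} .
\]

\textit{Assumptions.} Let $T\to\infty$; the model and the tuning parameters may vary with $T$. As in \cite{WBBM}, we take $p+q<\tp\asymp T^{1/2-\epsilon}$ for some $\epsilon\in(0,1/2)$, and $r_0\to0$. Thus $T\le2n$ eventually, and $r\lesssim r_0$. We also take $D\ge2$, with $1/M$ and $\alpha$ bounded. These conventions are tacit in \cite{WBBM}, where $2M+\alpha M^2/2$ is treated as $O(M^2)$. Finally, we assume $\lambda_\Pi\ge3\nu r_0$. This is weaker than their requirement $\lambda_\Pi\ge\lambda_0$, where, for a fixed $A>1$,
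\begin{equation}\label{lambda0}
\lambda_0=\nu\Big[3Ar_0\max\Big\{1,\max_\theta\Big\|I-\sum_{\tau=1}^{\tp}\Pi_\tau e^{i\tau\theta}\Big\|^2\Big\}+b\Big]\lesssim K^3r_0+Kb .
\end{equation}
Implied constants depend only on the fixed bounds in the stated assumptions.

\subsection{From Fit to Identification}

\begin{proposition}\label{prop:convex}
Let $\Sigma\ne0$ be a $D\times D$ positive semidefinite matrix with smallest positive eigenvalue $\Lambda$, and let $\beta^*$ minimize $\Pen$ on $\mathcal S=\beta^*+\ker\Sigma$. Suppose $\|\beta\|_1,\|\beta^*\|_1\le M$, and put $v=\beta-\beta^*$.

\noindent(a) For every $D\times D$ matrix $G$, we have $\Lambda\dist(\beta,\mathcal S)^2\le v^\top Gv+4M^2\|G-\Sigma\|_\infty$.

\noindent(b) If $\alpha>0$ and $\Pen(\beta)\le\Pen(\beta^*)$, then $\|v\|^2\le2(\sqrt D/\alpha+M)\dist(\beta,\mathcal S)$.
\end{proposition}

The general elastic net bounds of \cite[Proposition~4.1]{WBBM} also follow; see Remark~\ref{rem:enet}.

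\subsection{Accuracy of Phase-I}

Write $e_t=\hat\varepsilon_t-a_t=y_t^*-\hat y_t$, and define
\[
\delta=K^2b+\delta_0,\qquad
\delta_0=\min\big\{K^3,\ \lambda_\Pi S,\ \lambda_\Pi K\sqrt{\min(k,d)}\big\}.
\]

\begin{proposition}\label{prop:one}
With probability tending to one, $\max_j\|e_j\|_T^2\lesssim\delta$ and $\|e\|_T^2\lesssim M\delta$.
\end{proposition}

The bounds of \cite{WBBM} are written in terms of $\Delta_\varepsilon$, where $\Delta_\varepsilon^2=2\lambda_\Pi S$ (the slow value). They may use $\Delta_\varepsilon^2=128k\lambda_\Pi^2/\gamma$ instead (the fast value) when $\lambda_\Pi\ge2\lambda_0$ and
\begin{equation}\label{size}
(\tp\,\nu/\gamma)^2\,k\log(d\tp)/T\to0 .
\end{equation}
For the slow value, $\delta_0\le(K^3\lambda_\Pi S)^{1/2}\le K^{3/2}\Delta_\varepsilon$. For the fast value, $\gamma\le\pi K$ gives $\delta_0\le\lambda_\Pi K\sqrt k\le K^{3/2}\Delta_\varepsilon$. So for either value, and even without \eqref{size},
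\begin{equation}\label{compare}
\delta\le K^2b+K^{3/2}\Delta_\varepsilon .
\end{equation}

\subsection{Forecast and Estimation Errors of Phase-II}

\begin{proposition}[VARMA Error Bounds]\label{prop:main}
Under the assumptions above, the following hold.

\noindent(a) \underline{Forecasts}. For any $\lambda\ge0$, we have $\|\tilde y-y^*\|_n^2=\OP\big(M^2(\delta+\lambda)\big)$.

\noindent(b) \underline{Partial identification}. For any $\lambda\ge0$, we have $\dist(\hat B,\mathcal E)^2=\OP\big(M^2(\delta+\lambda+Kr)/\Lambda\big)$.

\noindent(c) \underline{Point identification}. Let $\alpha>0$, and let $A_n$ satisfy $\mathbb P\{R(B^*)^2\le A_n\}\to1$. There is a constant $C_0$ such that every $A_n\ge C_0M^2\delta$ qualifies. Then
\[
\|\hat B_{[C]}-B^*\|_F^2=\OP\bigg(\Big(\frac{\sqrt D}{\alpha}+M\Big)\sqrt{\frac{A_n+M^2(\delta+Kr)}{\Lambda}}\bigg).
\]
\end{proposition}

In the notation of \cite[Proposition~4.4]{WBBM}, this reads as follows.

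\begin{corollary}\label{cor}
Let $\rho=\max\{r,b,\Delta_\varepsilon\}$, with either value of $\Delta_\varepsilon$. If $\lambda\lesssim K_y^3\max\{r,\Delta_\varepsilon\}$, then
\begin{equation}\label{ab}
\|\tilde y-y^*\|_n^2=\OP(K_y^3M^2\rho),\qquad
\dist(\hat B,\mathcal E)^2=\OP(K_y^3M^2\rho/\Lambda).
\end{equation}
If $\alpha>0$ and $A_n=C_0M^2\delta$, then
\begin{equation}\label{cgen}
\|\hat B_{[C]}-B^*\|_F^2=\OP\Big(\frac{K_yM^2}{\alpha\sqrt\Lambda}\,(D\rho)^{1/2}\Big).
\end{equation}
Suppose further that $p+q$ is bounded, $\lambda_\Pi\asymp\lambda_0$ and $b\lesssim r$, and that \eqref{size} holds if the fast value is used. Then the choice $A_n=C_1K^4M^2\max\{dr,\Delta_\varepsilon/d^2\}$, with $C_1$ a large constant, gives
\begin{equation}\label{cprinted}
\|\hat B_{[C]}-B^*\|_F^2=\OP\Big(\frac{K_y^3M^2}{\alpha\sqrt\Lambda}\max\{d^3r,b,\Delta_\varepsilon\}^{1/2}\Big).
\end{equation}
\end{corollary}

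The bounds \eqref{ab} are parts (a) and (b) of their theorem. They need no lower bound on $\lambda$, and their constants do not depend on $p$ or $q$. To read part (c), take $\lambda_\Pi\asymp\nu r_0$ and $b\lesssim r_0$, with $K,M,S,1/\Lambda,1/\alpha$ and $p+q$ bounded. With $A_n=C_0M^2\delta$, Proposition~\ref{prop:main}(c) is then $\OP(d\sqrt{r_0})$. This vanishes when $d^4\log d/T\to0$, the regime announced in the introduction of \cite{WBBM}.

\begin{remark}[The Printed Part (c)]\label{rem:c}
In \cite{WBBM}, the rate \eqref{cprinted} is asserted for $A_n\asymp K_y^3b^2\max\{dr,\Delta_\varepsilon\}$. That assertion is false, as Appendix~\ref{app:counter} shows. Their proof uses a larger tolerance, chosen so that $B^*$ is feasible, and Proposition~\ref{prop:main}(c) covers every such choice.

Their proof also gives less than \eqref{cprinted}. It inserts their Proposition~4.3 into their Proposition~4.1(c), with $p+q$ treated as a constant, and this produces $\max\{d^3r,d^2b,d^3\Delta_\varepsilon\}$ under the square root. Our \eqref{cgen} is at least as strong and has no extra hypothesis. We reach the printed rate \eqref{cprinted} when $\lambda_\Pi\asymp\lambda_0$ and $b\lesssim r$. This is the regime of their Remarks~4.3 and~4.4, in which the errors scale with $\lambda_0$ and $b$ is exponentially small. We do not claim \eqref{cprinted} outside it.
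\end{remark}

\section{Conclusion}

The Phase-II loss of \cite{WBBM} is uniformly close to a noiseless loss in the true regressors. Probability is therefore needed only for sample covariances of stationary Gaussian series, and everything involving an estimated quantity is deterministic. The argument relies on the fitted response $\hat y_t$, which is the one in their theorem. Whether \eqref{cprinted} holds for Phase-I penalties much larger than $\lambda_0$ is left open.

\appendix

\section{Proof of Proposition~\ref{prop:convex} (Convex Analysis)}\label{app:convex}

Let $v_\perp$ be the projection of $v$ onto $(\ker\Sigma)^\perp$, so that $\|v_\perp\|=\dist(\beta,\mathcal S)$. Part (a) follows from
\[
\Lambda\|v_\perp\|^2\le v^\top\Sigma v\le v^\top Gv+\|v\|_1^2\,\|G-\Sigma\|_\infty .
\]
For (b), optimality of $\beta^*$ on $\mathcal S$ provides a subgradient $s$ of $\|\cdot\|_1$ at $\beta^*$ such that $g=s+\alpha\beta^*$ is orthogonal to $\ker\Sigma$. Since $\|s\|_\infty\le1$, we have $\|g\|\le\sqrt D+\alpha M$. Now
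\[
0\ge\Pen(\beta)-\Pen(\beta^*)\ge g^\top v+\tfrac\alpha2\|v\|^2\ge-\|g\|\,\|v_\perp\|+\tfrac\alpha2\|v\|^2 ,
\]
which is (b). \qed

\begin{remark}[General Elastic Net]\label{rem:enet}
Let $Y=X\beta^*+\varepsilon$, with $\|X^\top\varepsilon/n\|_\infty\le r_n$ and $\big|\|\varepsilon\|^2/n-\sigma^2\big|\le s_n$. Expanding the square gives
\[
\|Xv\|^2/n\le\big(\|Y-X\beta\|^2-\|\varepsilon\|^2\big)/n+2r_n\|v\|_1 .
\]
For the penalized estimator on the $\ell_1$-ball with $\lambda\ge2r_n$, the right side is at most $\lambda(\Pen(\beta^*)-\|\beta\|_1+\|v\|_1)\le\lambda(2M+\alpha M^2/2)$. For the constrained estimator with tolerance $\sigma^2+s_n$, it is at most $2s_n+4Mr_n$, and $\beta^*$ is feasible. Proposition~\ref{prop:convex} with $G=X^\top X/n$ then gives all of \cite[Proposition~4.1]{WBBM}, without the term $2v_n$ in its part (c).
\end{remark}

\section{A Concentration Inequality}\label{app:conc}

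Call a centered stationary scalar series \emph{$\sigma^2$-bounded} if its spectral density is at most $\sigma^2/2\pi$. By Parseval's identity, the covariance matrix of any finite stretch then has norm at most $\sigma^2$. A filter $\sum_\tau c_\tau^\top y_{t-\tau}$ is $\nu(\sum_\tau\|c_\tau\|)^2$-bounded. Each $a_j$ is $\nu$-bounded, since it is white and $\Var a_{tj}\le\Var y_{tj}\le\nu$.

\begin{lemma}\label{lem}
Let $u,v$ be jointly Gaussian $\sigma^2$-bounded series, and let $Z$ be the average of $u_tv_t$ over $N$ consecutive times. Then $\Var Z\le4\sigma^4/N$, and for every $\xi>0$,
\[
\mathbb P\big\{|Z-\mathbb EZ|>\sqrt{2\xi\Var Z}+2\sigma^2\xi/N\big\}\le2e^{-\xi}.
\]
\end{lemma}

\begin{proof}
The vector $(u,v)\in\mathbb R^{2N}$ has a covariance matrix of norm at most $2\sigma^2$, and $Z$ is a quadratic form in it of norm $1/(2N)$. Thus $Z$ is distributed as $\sum_{i\le2N}\mu_ig_i^2$, with independent standard normal $g_i$ and $|\mu_i|\le\sigma^2/N$. So $V:=\Var Z=2\sum\mu_i^2\le4\sigma^4/N$. Assume $V>0$ and put $c=2\sigma^2/N$. The inequality $\log\mathbb Ee^{s(g_1^2-1)}\le s^2/(1-2|s|)$, valid for $|s|<1/2$, gives
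\[
\log\mathbb Ee^{\pm s(Z-\mathbb EZ)}\le\frac{s^2V}{2(1-cs)},\qquad0<s<1/c .
\]
Apply Markov's inequality with $1/s=c+\sqrt{V/(2\xi)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:one} (Phase-I)}\label{app:one}

Let $\Pi_{\tau,j}$ be row $j$ of $\Pi_\tau$, and put $h_j=\sum_{\tau\ge1}\|\Pi_{\tau,j}\|$. Because $B^*\in\mathcal E$,
\[
I-\Pi(L)=\sum_{\ell=1}^p\Phi_\ell^*L^\ell+\sum_{m=1}^q\Theta_m^*L^m\,\Pi(L).
\]
Hence $h_j$ is at most $K$ times the $\ell_1$-norm of row $j$ of $B^*$. Together with the definition of $K$, this gives
\begin{equation}\label{rows}
\max_jh_j\le K,\qquad\sum_jh_j\le KM .
\end{equation}
Let $\beta_j=[\Pi_{1,j}\cdots\Pi_{\tp,j}]^\top$ and $w_j=y_j^*-\beta_j^\top x$. The series $y_j^*$ is $\nu h_j^2$-bounded. The series $w_j$ is $\nu bh_j$-bounded, because $\sum_{\tau>\tp}\|\Pi_{\tau,j}\|\le\min(b,h_j)$.

Apply Lemma~\ref{lem} with $\xi=1.1\log(d^2\tp)=o(T)$. The products $x_{ti}a_{tj}$ are martingale differences, so their average has mean zero and variance at most $\nu^2/T$. Since $\sqrt{2.2}<3/2$, a union bound shows that for large $T$, outside an event of probability at most $6(d^2\tp)^{-0.1}\to0$, all $j$ satisfy
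\begin{equation}\label{event}
\Big\|\frac1T\sum_{t=1}^Tx_ta_{tj}\Big\|_\infty\le\frac32\nu r_0\le\frac{\lambda_\Pi}2,\qquad
\|y_j^*\|_T^2\le2\nu h_j^2,\qquad \|w_j\|_T^2\le2\nu bh_j .
\end{equation}

Compare the objective \eqref{lasso} at $\hat\beta_j$ and at any $\beta$, substitute $y_j=y_j^*+a_j$, and expand. The first bound in \eqref{event} controls the cross term, leaving
\begin{equation}\label{oracle}
\|e_j\|_T^2\le\|y_j^*-\beta^\top x\|_T^2+\lambda_\Pi\big(\|\hat\beta_j-\beta\|_1+\|\beta\|_1-\|\hat\beta_j\|_1\big).
\end{equation}
The parenthesis is at most $2\|\beta\|_1$. Taking $\beta=0$ and $\beta=\beta_j$ yields
\[
\|e_j\|_T^2\le2\min\big\{\nu h_j^2,\ \nu bh_j+\lambda_\Pi\|\beta_j\|_1\big\}.
\]
Here $\nu\le2\pi K$ and $\sum_j\|\beta_j\|_1=S$. Also $\|\beta_j\|_1\le\sqrt{\min(k,d)}\,h_j$, by Cauchy--Schwarz at each lag. Maximizing and summing over $j$, with \eqref{rows} and $M\gtrsim1$, proves both claims. \qed

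\section{Proof of Proposition~\ref{prop:main} (Phase-II)}\label{app:two}

Put $\eta=\|e\|_n+M\max_i\|\tilde z_i-z_i\|_n$. Each coordinate of $\tilde z-z$ is zero or a lag of some $e_j$, and $T\le2n$. By Proposition~\ref{prop:one}, there is a constant $C_0$ such that $\eta^2\le C_0M^2\delta$ with probability tending to one.

Let $\|B\|_1\le M$. By \eqref{class},
\begin{equation}\label{identity}
\hat y-B\tilde z=(y^*-B\tilde z)-e=(B^*-B)z-B(\tilde z-z)-e .
\end{equation}
Since $\|B(\tilde z-z)\|_n\le\|B\|_1\max_i\|\tilde z_i-z_i\|_n$, the triangle inequality gives
\begin{equation}\label{close}
\|y^*-B\tilde z\|_n\le R(B)+\eta,\qquad \big|R(B)-\|(B-B^*)z\|_n\big|\le\eta .
\end{equation}
In particular $R(B^*)\le\eta$, so every $A_n\ge C_0M^2\delta$ qualifies in (c).

\textit{Part (a).} Optimality of $\hat B$ gives $R(\hat B)^2\le\eta^2+\lambda\Pen(B^*)\lesssim\eta^2+\lambda M^2$. Insert this into the first inequality of \eqref{close}.

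\textit{Part (b).} Let $\hat\Sigma_z=n^{-1}\sum_{t=q+1}^Tz_tz_t^\top$. It has at most $D^2$ entries, and the coordinates of $z$ are $\nu$-bounded. Lemma~\ref{lem} with $\xi=\kappa\log D$, for $\kappa>3$, gives $\|\hat\Sigma_z-\Sigma_z\|_\infty\le\nu(\sqrt{8\kappa}\,r+2\kappa r^2)$ except with probability $2D^{2-\kappa}\le2^{3-\kappa}$. So this norm is $\OP(Kr)$. Stack the rows of $B$ into a vector, and apply Proposition~\ref{prop:convex}(a) with $\Sigma=I\otimes\Sigma_z$ and $G=I\otimes\hat\Sigma_z$. By \eqref{class} and \eqref{close},
\begin{equation}\label{dist}
\Lambda\dist(B,\mathcal E)^2\le(R(B)+\eta)^2+4M^2\|\hat\Sigma_z-\Sigma_z\|_\infty
\quad\text{whenever }\|B\|_1\le M.
\end{equation}
Take $B=\hat B$.

\textit{Part (c).} When $B^*$ is feasible, $\hat B_{[C]}$ exists, $\Pen(\hat B_{[C]})\le\Pen(B^*)$ and $R(\hat B_{[C]})^2\le A_n$. Combine Proposition~\ref{prop:convex}(b) with \eqref{dist}. \qed

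\medskip
The bounds \eqref{ab} and \eqref{cgen} follow at once, because \eqref{compare} gives $\delta+Kr\le3K^2\rho$, and $\sqrt D/\alpha+M\lesssim M\sqrt D/\alpha$.

\section{The Printed Form of Part (c)}\label{app:printed}

\subsection{Proof of \eqref{cprinted}}

Put $\omega=\max\{dr,\Delta_\varepsilon/d^2\}$. It suffices to prove Proposition~\ref{prop:one} with $K^4\omega$ in place of $\delta$. Indeed, Appendix~\ref{app:two} uses $\delta$ only through that proposition, so it then bounds the error by $\OP\big(K^2M^2(d^2\omega)^{1/2}/(\alpha\sqrt\Lambda)\big)$.

The term $K^2b\lesssim K^2r$ is of the required size. By \eqref{lambda0} and $b\lesssim r\lesssim r_0\lesssim r\sqrt{\log T}$,
\[
\delta_0\le\lambda_\Pi K\sqrt d\lesssim K^4r\sqrt{d\log T}.
\]
If $d\ge\log T$, this is $O(K^4dr)$ and we are done. If $d<\log T$, it gives $d^4\delta_0\lesssim K^4$, whence
\[
\min\{\delta_0,\Delta_\varepsilon^2\}\le\Delta_\varepsilon\sqrt{\delta_0}\lesssim K^2\Delta_\varepsilon/d^2 .
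\]
So for $d<\log T$ we need only check that Proposition~\ref{prop:one} also holds with $\Delta_\varepsilon^2$ in place of $\delta_0$. This is immediate for the slow value, and when $k=0$.

For the fast value with $k\ge1$, take a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d\le T^3$ points. The norm of a $d\times d$ matrix is at most twice the maximum of its bilinear form on this net \cite[Sections~4.2 and~4.4]{V}. Apply Lemma~\ref{lem}, with $\xi=8\log T$, to all pairs of net points and all pairs of lags. With probability tending to one, each $d\times d$ block of $\hat\Sigma_x=T^{-1}\sum_tx_tx_t^\top$ is within $O(\nu\sqrt{\log T/T})$ of its mean. By \eqref{size},
\[
\|\hat\Sigma_x-\mathbb E\hat\Sigma_x\|\lesssim\tp\,\nu\sqrt{\log T/T}=o(\gamma).
\]
Parseval's identity gives $\mathbb E\hat\Sigma_x\succeq2\gamma I$, so $\hat\Sigma_x\succeq\gamma I$. If $\beta_j$ has $k_j$ nonzero entries, then \eqref{oracle} and $(\hat\beta_j-\beta_j)^\top x=w_j-e_j$ give
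\[
\|e_j\|_T^2-\|w_j\|_T^2\le2\lambda_\Pi\sqrt{k_j}\,\|\hat\beta_j-\beta_j\|\le2\lambda_\Pi\sqrt{k_j/\gamma}\,\big(\|e_j\|_T+\|w_j\|_T\big).
\]
Hence $\|e_j\|_T^2\le2\|w_j\|_T^2+8k_j\lambda_\Pi^2/\gamma$. Maximize and sum over $j$, using \eqref{rows} and \eqref{event}. \qed

\subsection{A Counterexample to the Printed Tolerance}\label{app:counter}

Take $d=2$, $p=0$, $q=1$, $\Sigma_a=I$ and $\Theta_1=\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$, with $\lambda_\Pi=\lambda_0$, $M=4$ and $\alpha=1$. Since $\Theta_1^2=0$, we have $\Pi(L)=I-\Theta_1L$ and $B^*=\Theta_1$. Thus $b=0$, the printed tolerance is $A_n=0$, and the rate in \eqref{cprinted} tends to zero. We show that for large $T$, almost surely, every $H$ with $R(H)=0$ has $H_{11}=0$. The estimator then either does not exist or has error at least $1$.

Let $\hat\Pi(L)=I-\sum_{\tau\le\tp}\hat\Pi_\tau L^\tau$ be the Phase-I polynomial. The equation $R(H)=0$ says that $(I+HL)\hat\Pi(L)y_t=y_t$ for $2\le t\le T$. The data have a joint density and $\tp^2=o(T)$, so the stacked vectors $(y_{t-1},\dots,y_{t-\tp-1})$ almost surely span $\mathbb R^{2(\tp+1)}$. Therefore $(I+HL)\hat\Pi(L)=I$ as polynomials. It follows that $H=\hat\Pi_1$ and that $\det(I+HL)$ is constant, so $\tr\hat\Pi_1=0$.

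It remains to see that $\{\tr\hat\Pi_1=0,\ (\hat\Pi_1)_{11}\ne0\}$ is a null event. Fix one of the finitely many possible supports $J\ni1$ and sign vectors $s$ of $\hat\beta_1$. Put $u=x_{T,J}$ and $G=\sum_{t<T}x_{t,J}x_{t,J}^\top$, which is almost surely invertible. For this support and these signs, the lasso optimality conditions give
\[
\hat\beta_{1,J}=(G+uu^\top)^{-1}\Big(\sum_{t=1}^Tx_{t,J}\,y_{t1}-T\lambda_\Pi s/2\Big).
\]
The first entry on the right is affine in $y_{T1}$, with slope $(G^{-1}u)_1/(1+u^\top G^{-1}u)$. The slope is almost surely nonzero, because $(G^{-1})_{11}>0$ and $G$ does not involve $u_1=y_{T-1,1}$. The entry $(\hat\Pi_1)_{22}$ does not involve $y_{T1}$. Given the other observations, at most one value of $y_{T1}$ therefore makes the trace vanish, and that value has probability zero. \qed

\end{document}
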